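\documentclass{article}

\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\skpr}[1]{\langle #1\rangle}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Sharp iteration bounds for mass-lumped Schur-complement solvers\\ in distributed elliptic optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how much nested iteration can save when the mass-lumped Schur-complement system of the $L_2$ regularized Poisson control problem is solved by conjugate gradients, with the lumped mass matrix as preconditioner.
Let the regularization parameter be $\varrho=h^4$, and let the meshes be uniform refinements of a coarse mesh.
One step from zero then reaches the accuracy $O(h^s)$ for targets of Sobolev order $s<3/2$.
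If two adjacent coarse elements differ in volume, the worst-case number of steps is of exact order $\ln\ln h^{-1}$ for $s=3/2$ and $\ln h^{-1}$ for $3/2<s\le2$. No other Krylov method with this preconditioner and initial guess improves these orders.
We then freeze a small $\varrho$ and refine further.
On convex domains in $\mathbb{R}^d$, $d\le3$, and for $L_2$ targets, the best cascadic iteration needs work of exact order $\varrho^{-d/4}\varepsilon^{-(d+2)/2}$ in the worst case to obtain the optimal state or the scaled optimal control with a small accuracy $\varepsilon\ge\sqrt{\varrho}$ relative to the target.
In this regime, nesting saves at most a logarithmic factor.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\Omega\subset\mathbb{R}^d$, $d=1,2,3$, be a bounded Lipschitz polytope, and let $\norm{\cdot}$ and $(\cdot,\cdot)$ be the norm and the inner product of $L_2(\Omega)$.
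Given a target $y_d\in L_2(\Omega)$ and $\varrho>0$, the optimal state $y_\varrho\in H_0^1(\Omega)$ and the optimal control $u_\varrho\in L_2(\Omega)$ minimize
\begin{equation}\label{eq:ocp}
\frac12\,\norm{y-y_d}^2+\frac{\varrho}{2}\,\norm{u}^2
\quad\text{subject to}\quad -\Delta y=u \text{ in }\Omega,\quad y=0\text{ on }\partial\Omega .
\end{equation}
We discretize by continuous, piecewise linear finite elements, with stiffness matrix $K_h$, mass matrix $M_h$, lumped mass matrix $D_h$, and load vector $\mathbf{y}_{dh}$.
Lumping the control term and eliminating the control and the adjoint state leaves the Schur-complement system
\begin{equation}\label{eq:schur}
S_h\hat{\mathbf{y}}_h:=(M_h+\varrho K_hD_h^{-1}K_h)\,\hat{\mathbf{y}}_h=\mathbf{y}_{dh}.
\end{equation}

Langer, L\"oscher, Steinbach and Yang \cite{LLSY} analysed \eqref{eq:schur} for $\varrho=h^4$, following their work \cite{LLSY23} on the scheme without lumping.
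They proved that the computed state is within $O(h^s)$ of a target of Sobolev order $s\in[0,2]$, and that $S_h$ and $D_h$ are spectrally equivalent.
Hence the conjugate gradient method preconditioned by $D_h$ (PCG) attains this accuracy from the zero initial guess in $O(\ln h^{-1})$ steps.
They remove the logarithm by nested iteration, which is also the basis of the later abstract framework \cite{LLSY25}.
To improve the control, they further propose to freeze $\varrho$ and to continue with a cascadic PCG iteration on a few finer meshes, and they suggest multigrid if many meshes are added.
No lower bounds for these iterations are given in \cite{LLSY}.

The classical PCG estimate is sharp for worst-case right-hand sides \cite{Greenbaum}.
This does not decide how many steps are needed here, since the right-hand side comes from a function of prescribed regularity, and in a cascade the initial guess comes from earlier runs.
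The slow transport of information by sparse matrices is another known obstruction; see \cite{Ruede} for a recent study.
For frozen $\varrho$, it accounts for about $\varrho^{1/4}/h$ steps, which is only the square root of the number we find.
The closest lower bound known to us is due to Bornemann and Krause \cite{BK}, who showed that the cascadic method \cite{BD} for second-order problems and linear elements cannot be optimal in $L_2$.
Our bound for frozen $\varrho$ is of this kind. It gives the exact order for the fourth-order operator in \eqref{eq:schur}, uniformly in $\varrho$, and it allows the iteration polynomials and the step numbers to depend on the data.

In Section~\ref{sec:upper}, we observe that the first PCG iterate is a multiple of Carstensen's quasi-interpolant \cite{Carstensen} of the target.
It is known that the accuracy of such averages, and of mass lumping, depends on the symmetry of the vertex patches \cite{CLT12,Fuehrer}, and the exponent $3/2$ occurs for piecewise almost symmetric meshes in \cite{CLT12,CLT13}.
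Using these ideas, we show for $\varrho=h^4$ that one step suffices if $s\le1$ on quasi-uniform meshes, and if $s<3/2$ on uniformly refined meshes.
In Section~\ref{sec:lower}, we prove that both thresholds are exact, and we determine the order of the step number beyond them (Corollary~\ref{cor:count}).
These lower bounds hold for the whole Krylov space.
Section~\ref{sec:cascade} treats frozen $\varrho$, convex domains and $L_2$ targets.
There, $O(\varrho^{-d/4}\varepsilon^{-d/2})$ unknowns suffice for the accuracy $\varepsilon$, but for $\varepsilon\ge\sqrt\varrho$ every cascadic PCG iteration needs a factor of order $\varepsilon^{-1}$ more work in the worst case (Theorems~\ref{thm:cascade-lower} and~\ref{thm:cascade-upper}).
In Section~\ref{sec:example}, we evaluate the first iterate for the benchmark of \cite{LLSY}.

\section{Error Analysis of the First PCG Iterate}
\label{sec:upper}

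All meshes $\mathcal{T}_h$ are simplicial, admissible, shape-regular and quasi-uniform, and all iterations are performed in exact arithmetic.
The letters $c$ and $C$ denote positive constants that may change from line to line.
Let $V_h\subset H_0^1(\Omega)$ be spanned by the hat functions $\varphi_i$ of the interior nodes $x_i$. Put $\omega_i=\operatorname{supp}\varphi_i$ and $m_i=(1,\varphi_i)$.
The lumped inner product $\skpr{v,w}_h=\sum_i m_iv(x_i)w(x_i)$ and its norm satisfy
\begin{equation}\label{eq:lump}
\norm{v}^2\le\norm{v}_h^2\le(d+2)\norm{v}^2,\qquad
|\skpr{v,w}_h-(v,w)|\le Ch^2\norm{\nabla v}\norm{\nabla w}
\end{equation}
for $v,w\in V_h$; see \cite[Lemmas 1 and 2]{LLSY}.
We define $Q_h:L_2(\Omega)\to V_h$ and $B_h,A_h:V_h\to V_h$ by
\[
(Q_hf)(x_i)=\frac{(f,\varphi_i)}{m_i},\qquad
(B_hv)(x_i)=\frac{(\nabla v,\nabla\varphi_i)}{m_i},\qquad
A_h=Q_h+\varrho B_h^2 .
\]
Then $A_h$ has the matrix $D_h^{-1}S_h$, system \eqref{eq:schur} reads $A_h\hat y_h=Q_hy_d$, and $B_hv$ is the discrete control belonging to the state $v$.
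By \eqref{eq:lump} and an inverse inequality, the spectrum of $A_h$ lies in $[(d+2)^{-1},1+C\varrho h^{-4}]$.
With $\norm{v}_S^2=\norm{v}^2+\varrho\norm{B_hv}_h^2$, we have
\begin{equation}\label{eq:E}
E_h(v)^2:=\norm{v-y_d}^2+\varrho\norm{B_hv}_h^2=E_h(\hat y_h)^2+\norm{v-\hat y_h}_S^2 .
\end{equation}
Thus $E_h$ measures both the tracking error and the control cost.
The $k$th PCG iterate $y_h^k$ with $y_h^0=0$ minimizes $E_h$ over the Krylov space
\[
\mathcal{K}_k=\{p(A_h)Q_hy_d:\ p\text{ a real polynomial},\ \deg p<k\}.
\]

In this section and the next, $\varrho=h^4$ and $h\le1/2$.
The targets belong to $Y^s=[L_2(\Omega),H_0^1(\Omega)]_s$ for $0\le s\le1$, and to $Y^s=H^s(\Omega)\cap H_0^1(\Omega)$ for $1\le s\le2$, with norm $\norm{\cdot}_s$.
We call
\[
b_i=\frac1{m_i}\int_\Omega(x-x_i)\,\varphi_i(x)\,dx
\]
the \emph{offset} of the interior node $x_i$, and we let $\Sigma_h$ be the union of all $\omega_i$ with $b_i\ne0$.

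\begin{lemma}\label{lem:first}
For $0\le s\le2$, we have $E_h(\hat y_h)\le Ch^s\norm{y_d}_s$. Moreover,
\[
E_h(Q_hy_d)\le
\begin{cases}
Ch^s\norm{y_d}_s, & 0\le s\le1,\\
Ch^s\norm{y_d}_s+Ch\norm{\nabla y_d}_{L_2(\Sigma_h)}, & 1\le s\le2 .
\end{cases}
\]
\end{lemma}

\begin{proof}
Let $1\le s\le2$. Let $v\in V_h$ be the Scott--Zhang interpolant \cite{SZ} of $y_d$, and let $a_i$ be the $L_2(\omega_i)$ projection of $y_d$ onto the affine functions. Then
\[
\norm{y_d-v}^2+h^2\norm{\nabla(y_d-v)}^2
+\sum_i\Big(\norm{y_d-a_i}_{L_2(\omega_i)}^2+h^2\norm{\nabla(y_d-a_i)}_{L_2(\omega_i)}^2\Big)
\le Ch^{2s}\norm{y_d}_s^2 .
\]
This is standard for $s=1,2$ and follows by interpolation in between.
Since $\int\nabla\varphi_i\,dx=0$, we have $m_i(B_hv)(x_i)=(\nabla(v-a_i),\nabla\varphi_i)$. Hence
\[
h^4\norm{B_hv}_h^2\le Ch^2\sum_i\norm{\nabla(v-a_i)}_{L_2(\omega_i)}^2\le Ch^{2s}\norm{y_d}_s^2 ,
\]
and $E_h(\hat y_h)\le E_h(v)\le Ch^s\norm{y_d}_s$. Next,
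\[
(Q_hy_d-v)(x_i)=m_i^{-1}(y_d-a_i,\varphi_i)+(a_i-v)(x_i)+b_i\cdot\nabla a_i .
\]
We square, multiply by $m_i$, and sum. An inverse inequality for $a_i-v$ and the bound $|b_i|\le Ch$ give
\[
\norm{Q_hy_d-v}_h\le Ch^s\norm{y_d}_s+Ch\norm{\nabla y_d}_{L_2(\Sigma_h)} .
\]
As $E_h(Q_hy_d)\le E_h(v)+\norm{Q_hy_d-v}_S$ and $\norm{\cdot}_S\le C\norm{\cdot}_h$, the claims hold for $s\ge1$.
Finally, $E_h(Q_hy_d)$ is the norm of a linear function of $y_d$, and it is at most $C\norm{y_d}$.
Interpolation between $s=0$ and $s=1$, together with $E_h(\hat y_h)\le E_h(Q_hy_d)$, gives the remaining cases.
\end{proof}

By \emph{uniform refinement} we mean Freudenthal's red refinement \cite{Bey}, which can be described as follows.
The hyperplanes on which a coordinate, or the difference of two coordinates, is an integer cut $\mathbb{R}^d$ into the Kuhn mesh $\mathcal{Z}$.
This mesh is invariant under integer translations and under $x\mapsto-x$.
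Each element of the coarse mesh $\mathcal{T}_0$ is an affine image of $\tau_0=\{1\ge x_1\ge\dots\ge x_d\ge0\}$, the vertices being matched according to a global numbering.
On that element, $\mathcal{T}_\ell$ is the image of $h_\ell\mathcal{Z}$, where $h=h_\ell=2^{-\ell}$.
Another normalization of $h$ amounts to a dilation of $\Omega$ and affects only the constants.

Nodes in the interior of a coarse element have point-symmetric patches, so their offset is zero.
By translation invariance, all nodes in the relative interior of an interior coarse face $F$ have the same offset $hb_F$, with $b_F$ independent of the level.
We call $F$ \emph{balanced} if $b_F=0$.

\begin{theorem}\label{thm:upper}
Let $\varrho=h^4$, $0\le s\le2$ and $y_d\in Y^s$. There are $C$ and $q\in(0,1)$, independent of $h$ and $y_d$, such that
\[
E_h(y_h^k)\le C\big(h^s+q^{k-1}\sigma_s(h)\big)\norm{y_d}_s\qquad\text{for all }k\ge1,
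\]
where $\sigma_s(h)=h^{\min\{s,1\}}$. On uniformly refined meshes, this holds with
\[
\sigma_s(h)=
\begin{cases}
h^s, & s<3/2,\\
h^{3/2}|\ln h|^{1/2}, & s=3/2,\\
h^{3/2}, & s>3/2 .
\end{cases}
\]
If, in addition, all interior coarse faces are balanced, it holds with $\sigma_s(h)=h^s$ for every $s<2$.
\end{theorem}

\begin{proof}
The result of $k-1$ PCG steps started at $Q_hy_d$ lies in $\mathcal{K}_k$.
Since $A_h$ has a bounded condition number, the usual PCG estimate and \eqref{eq:E} give
\[
E_h(y_h^k)\le E_h(\hat y_h)+2q^{k-1}E_h(Q_hy_d).
\]
Lemma~\ref{lem:first} now proves the first claim.

On uniformly refined meshes, $\Sigma_h$ lies within distance $Ch$ of finitely many fixed affine subspaces of codimension $e=1$.
If all faces are balanced, we can take $e=2$ (for $d=1$, $\Sigma_h$ is then empty).
Let $t=s-1>0$, let $f\in H^t(\mathbb{R}^d)$ be an extension of $\nabla y_d$, and let $x'\in\mathbb{R}^e$ be the coordinates normal to one of the subspaces.
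Split the Fourier transform of $f$ at $|\xi'|=1/h$.
The high-frequency part has $L_2$ norm at most $h^t\norm{f}_{H^t}$.
We estimate the low-frequency part on each slice $x'=\mathrm{const}$ by Cauchy's inequality, and obtain
\[
\norm{f}_{L_2(|x'|<Ch)}^2\le C\Big(h^{2t}+h^e\int_{|\xi'|<1/h}(1+|\xi'|^2)^{-t}\,d\xi'\Big)\norm{f}_{H^t}^2 .
\]
The bracket is $O(h^{2t})$, $O(h^e|\ln h|)$ or $O(h^e)$ for $t<e/2$, $t=e/2$ or $t>e/2$, respectively.
Inserting this into Lemma~\ref{lem:first} completes the proof.
\end{proof}

\section{Lower Bounds for the Non-Nested Iteration}
\label{sec:lower}

An unbalanced face leaves an error of height $h$ on one layer of nodes.
We show that a Krylov method can reduce this error at most geometrically.

An admissible mesh $\mathcal{G}$ of $\mathbb{R}^d$ with a node at the origin is called an \emph{interface mesh} if, on either side of a hyperplane $P_0\ni0$, it is an affine image of the part of $\mathcal{Z}$ on one side of one of its cutting hyperplanes.
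The nodes of $\mathcal{G}$ lie on parallel hyperplanes $P_n$, $n\in\mathbb{Z}$, which we call layers. Every element lies between two consecutive layers.
The nodes on $P_0$ form a lattice, whose translations preserve $\mathcal{G}$ and act transitively on the nodes of each layer.
The offsets equal a fixed vector $b$ on $P_0$ and vanish elsewhere.
Near a node $x_0$ in the relative interior of an interior coarse face $F$, a uniformly refined mesh has the form $x_0+h\mathcal{G}$ with $b=b_F$.

The hat functions of one layer add up to a one-dimensional hat function of the normal coordinate.
By periodicity, $Q_h$ and $B_h$ therefore act on functions of this coordinate like their one-dimensional counterparts.
In particular, the normal component of $b$ is $(t_+-t_-)/3$, where $t_\pm$ are the layer spacings on the two sides.
Consequently, \emph{a face between two coarse elements of different volume is unbalanced, and $b_F$ has a nonzero normal component.}

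\begin{lemma}\label{lem:local}
Let $\varrho=h^4$. For each interface mesh $\mathcal{G}$, there are $R,\Lambda>1$ with the following property.
Let $k\ge1$, and let $\mathcal{T}_h$ coincide with $x_0+h\mathcal{G}$ in the ball $U\subset\Omega$ with centre $x_0$ and radius $Rkh$.
Let $y_d\in L_2(\Omega)$ be of class $C^2$ in $U$ with $|\nabla^2y_d|\le\mu$ there, and put $\beta=b\cdot\nabla y_d(x_0)$.
If $\mu h\Lambda^k\le|\beta|$, then
\[
\norm{v-y_d}_{L_2(U)}\ge\Lambda^{-k}|\beta|\,h^{1+d/2}\qquad\text{for all }v\in\mathcal{K}_k .
\]
\end{lemma}

\begin{proof}
In this proof, $X\lesssim Y$ means $X\le C^kY$ with $C$ depending only on $\mathcal{G}$, and $|p|$ is the sum of the moduli of the coefficients of a polynomial $p$.
Let $v=p(A_h)Q_hy_d$ with $\deg p<k$, and define the polynomial $g$ by
\[
t\,p(t)=p(1)+(t-1)\,g(t).
\]
Then $\deg g<k$, $g(0)=p(1)$ and $|p|\le2|g|$.

Choose a union $U'$ of elements within distance $Ckh$ of $x_0$ that contains a node of each layer $|n|\le2k$, and an element $\tau$ between the layers $2k$ and $2k+1$.
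The operator $A_h$ couples only nodes that are at most two edges apart.
For large $R$, the values of $v$ on $U'$ thus depend only on the mesh and the data in $U$, and we may compute them on the infinite mesh $x_0+h\mathcal{G}$.

Let $a$ be the affine Taylor polynomial of $y_d$ at $x_0$.
Let $\delta$ be the finite element function with the value $1$ on layer $0$ and the value $0$ on all other layers.
Then $B_ha=0$ and $A_ha=Q_ha=a+h\beta\delta$.
At the nodes involved, $|Q_hy_d-A_ha|\lesssim\mu h^2$.
Since $A_h$ is bounded in the maximum norm, uniformly in $h$, it follows that
\begin{equation}\label{eq:expansion}
v-a=(p(1)-1)\,a+h\beta\,g(A_h)\delta+r\quad\text{on }U',\qquad \max_{U'}|r|\lesssim\mu h^2|g| .
\end{equation}

On functions that are constant on each layer, $A_h$ acts as a pentadiagonal matrix $\mathsf{A}$ indexed by $\mathbb{Z}$.
This matrix is independent of $h$ and has finitely many distinct entries.
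Its entries $\mathsf{A}_{n,n\pm2}$ are products of two off-diagonal entries of the one-dimensional discrete Laplacian, so they are nonzero.
For $z\in\mathbb{C}$ with $|z|=1$, we can therefore solve the recurrence $\psi^\top\mathsf{A}=z\psi^\top$ in both directions, starting from $\psi_0=1$ and $\psi_{-1}=\psi_1=\psi_2=0$.
The solution satisfies $|\psi_n|\le C^{|n|}$.
The sequence $g(\mathsf{A})\delta$ vanishes for $|n|>2k-2$, and $\psi^\top g(\mathsf{A})\delta=g(z)$.
Cauchy's estimate for the coefficients of $g$ yields
\begin{equation}\label{eq:coeff}
|g|\le k\max_{|z|=1}|g(z)|\lesssim\max_{U'}|g(A_h)\delta| .
\end{equation}

Put $X=\max_{U'}|v-a|+\mu h^2|g|$.
On $\tau$, the term $g(A_h)\delta$ vanishes, so \eqref{eq:expansion} gives $\max_\tau|(p(1)-1)a|\lesssim X$.
As $a$ is affine and $|\beta|\le C|\nabla a|$, this implies
\[
h|\beta|\,|p(1)-1|+\max_{U'}|(p(1)-1)a|\lesssim X .
\]
Then \eqref{eq:expansion} and \eqref{eq:coeff} give $h|\beta|\,|g|\lesssim X$.
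Since $1\le|p(1)-1|+|g|$, we get $h|\beta|(1+|g|)\lesssim X$.
An inverse inequality for $v-a$ and Taylor's formula turn this into
\[
h|\beta|(1+|g|)\le C_0^k\Big(h^{-d/2}\norm{v-y_d}_{L_2(U)}+\mu h^2(1+|g|)\Big)
\]
with some $C_0\ge1$.
For $\Lambda=2C_0$, the hypothesis shows that the term containing $\mu$ is at most half the left-hand side. The claim follows.
\end{proof}

In the next theorem, $\dist$ denotes the distance in $L_2(\Omega)$.

\begin{theorem}\label{thm:lower}
Let $\varrho=h^4$ and $h=2^{-\ell}$. In each of the following cases, there are $c>0$ and $\Lambda>1$ such that the stated bound holds for all sufficiently small $h$ and all $k\ge1$ with $\Lambda^k\le h^{-1/2}$.
\begin{itemize}
\item[(a)] Let the meshes be uniformly refined. Let $y_d\in L_2(\Omega)$ be of class $C^2$ near a point $z$ in the relative interior of an interior coarse face $F$, with $b_F\cdot\nabla y_d(z)\ne0$. Then
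\[\dist(y_d,\mathcal{K}_k)\ge c\,\Lambda^{-k}h^{3/2}.\]
\item[(b)] Let the meshes be uniformly refined, and let two coarse elements with a common face differ in volume. Then there are targets $y_d\in C_0^\infty(\Omega)$, depending on $h$, with $\norm{y_d}_{3/2}\le1$ and
\[\dist(y_d,\mathcal{K}_k)\ge c\,\Lambda^{-k}h^{3/2}|\ln h|^{1/2}.\]
\item[(c)] On $\Omega=(0,1)^d$, there are a shape-regular, quasi-uniform family of meshes and one target $y_d\in C_0^\infty(\Omega)$ with
\[\dist(y_d,\mathcal{K}_k)\ge c\,\Lambda^{-k}h\,|\ln h|^{-d}.\]
\end{itemize}
\end{theorem}

\begin{proof}
Note that $k\le C\ell$ in all cases.

(a) In a fixed neighbourhood of $z$, the second derivatives of $y_d$ are bounded and $|b_F\cdot\nabla y_d|\ge c$.
It contains at least $c(kh)^{1-d}$ disjoint balls of radius $Rkh$ centred at nodes on $F$.
Since $h\Lambda^k\le h^{1/2}$, Lemma~\ref{lem:local} applies to each ball for small $h$.
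Summation gives $\dist(y_d,\mathcal{K}_k)^2\ge ck^{1-d}\Lambda^{-2k}h^3$.
We absorb the power of $k$ by enlarging $\Lambda$.

(b) Let $t$ be the signed distance from the hyperplane of the common face $F$.
Choose $\zeta\in C_0^\infty(\mathbb{R})$ with $\zeta=1$ on $[-1,1]$, and put $f_j(t)=t\,\zeta(2^jt)$. For $1\le i\le j$,
\[
|(f_i,f_j)_{H^{3/2}(\mathbb{R})}|\le\norm{f_i}_{H^2(\mathbb{R})}\norm{f_j}_{H^1(\mathbb{R})}\le C\,2^{(i-j)/2}.
\]
Let $n=\lfloor\ell/2\rfloor$, and let $\chi\in C_0^\infty(\Omega)$ equal $1$ near a point in the relative interior of $F$.
Then $y_d=n^{-1/2}\chi\sum_{j=1}^nf_j(t)$ is bounded in $Y^{3/2}$, uniformly in $n$.
Where $\chi=1$ and $|t|\le h^{1/2}$, we have $y_d=n^{1/2}t$.
Lemma~\ref{lem:local} therefore applies with $\mu=0$ and $|\beta|=c\,n^{1/2}$.
We sum as in (a) and normalize $y_d$.

(c) Let $n$ be the power of two in $[\ell^2,2\ell^2)$.
Take the mesh $h\mathcal{Z}$ on $\Omega$, and group its slabs in the $x_1$ direction into blocks of $n$.
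Stretch the blocks in this direction alternately by the factors $1/2$ and $3/2$.
For large $\ell$, the number of blocks is even, so we again obtain a mesh of $\Omega$.
Near each plane between two blocks, it is a scaled copy of one of two interface meshes, and the first component of $b$ is $\pm1/3$.
Let $y_d=x_1$ on $[1/4,3/4]^d$.
Lemma~\ref{lem:local} applies, with $\mu=0$ and $|\beta|=1/3$, to at least $c(nh)^{-d}$ disjoint balls.
Hence $\dist(y_d,\mathcal{K}_k)^2\ge c\,n^{-d}\Lambda^{-2k}h^2$.
\end{proof}

Fix a sufficiently large constant $C_*$, which may depend on $s$ and on the family of meshes.
Let $k_s(h)$ be the least $k\ge1$ such that $\norm{y_h^k-y_d}\le C_*h^s\norm{y_d}_s$ for all $y_d\in Y^s$.

\begin{corollary}\label{cor:count}
Let $\varrho=h^4$. On uniformly refined meshes, as $h\to0$,
\[
k_s(h)=
\begin{cases}
1, & 0\le s<3/2,\\
\Theta(\ln\ln h^{-1}), & s=3/2,\ \text{if two adjacent coarse elements differ in volume},\\
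\Theta(\ln h^{-1}), & 3/2<s\le2,\ \text{if some interior coarse face is unbalanced}.
\end{cases}
\]
If all interior coarse faces are balanced, then $k_s(h)=1$ for all $s<2$.
On general quasi-uniform meshes, $k_s(h)=1$ for $s\le1$, and there is a family with $k_s(h)=\Theta(\ln h^{-1})$ for all $s\in(1,2]$.
All statements remain true if $y_h^k$ is replaced by the best $L_2$ approximation of $y_d$ from $\mathcal{K}_k$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:upper}, it suffices that $q^{k-1}\sigma_s(h)\le h^s$. This gives the upper bounds.
By Theorem~\ref{thm:lower}, the accuracy $O(h^s)$ requires either $\Lambda^k>h^{-1/2}$ or, in the three cases respectively,
$\Lambda^k\ge ch^{3/2-s}$, $\Lambda^k\ge c|\ln h|^{1/2}$, and $\Lambda^k\ge ch^{1-s}|\ln h|^{-d}$.
\end{proof}

\begin{remark}
For $3/2<s<2$ and uniform refinement, the step number is thus either $1$ or of order $\ln h^{-1}$, and the coarse mesh decides which.
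By Theorem~\ref{thm:lower}(a), the logarithm is needed for every smooth target whose derivative in the direction $b_F$ does not vanish identically on $F$.
The lower bounds do depend on the zero initial guess. For $s\ge1$, the proof of Lemma~\ref{lem:first} shows that the Scott--Zhang interpolant is an initial guess that already has the required accuracy.
\end{remark}

\section{Cascadic PCG Iteration with Frozen Regularization}
\label{sec:cascade}

In this section, $\Omega$ is convex, the meshes are uniformly refined, and constants depend only on $\mathcal{T}_0$.
We fix a level $L$ and put $H=h_L$ and $\varrho=H^4$.
As in \cite[Section 3]{LLSY}, level $\ell$ uses the parameter $\max\{h_\ell,H\}^4$.
We write $V_\ell,Q_\ell,B_\ell,A_\ell,\hat y_\ell$ for the objects on this level, and $I_\ell$ for nodal interpolation.

A \emph{cascade} is a finite sequence $y_\ell\in V_\ell$, $\ell=0,\dots,n$, such that, with $y_{-1}=0$,
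\begin{gather}
y_\ell=y_{\ell-1}+p_\ell(A_\ell)\,(Q_\ell y_d-A_\ell y_{\ell-1}),\qquad\deg p_\ell<k_\ell,\label{eq:cascade}\\
\norm{y_\ell-\hat y_\ell}_{h_\ell}\le\norm{y_{\ell-1}-\hat y_\ell}_{h_\ell}.\label{eq:monotone}
\end{gather}
Here $k_\ell=0$ means $p_\ell=0$.
The final level $n$, the step numbers $k_\ell$, and the real polynomials $p_\ell$ may depend on $y_d$ in any way.
Performing $k_\ell$ PCG steps on level $\ell$ produces a cascade.
Indeed, PCG is the conjugate gradient method for $A_\ell$ in the inner product $\skpr{\cdot,\cdot}_{h_\ell}$, and the error of that method decreases in the underlying norm \cite[Theorem 6:3]{HS}.
The \emph{work} of a cascade is
\[
W=\sum_{\ell=0}^n(k_\ell+1)\,h_\ell^{-d}.
\]
Since $\norm{y_\varrho}^2+\varrho\norm{u_\varrho}^2=(y_d,y_\varrho)\le\norm{y_d}^2$, we measure errors in $y_\varrho$ and in $\sqrt\varrho\,u_\varrho$ relative to $\norm{y_d}$.

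We need one inequality for polynomials.

\begin{lemma}\label{lem:poly}
There are absolute constants $\eta\in(0,1)$ and $C$ such that, for real $K\ge1$, $\lambda_1>0$, $\lambda_0=\eta\lambda_1/K^2$, and every real polynomial $p$ of degree less than $K$,
\[
\max_{[0,\lambda_0]}p^2\le C\lambda_0^{-3/4}\int_{\lambda_0}^{\lambda_1}p(\lambda)^2\lambda^{-1/4}\,d\lambda .
\]
\end{lemma}

\begin{proof}
The even polynomial $P(x)=p(\lambda_1x^2)$ has degree less than $2K$.
The orthonormal Legendre polynomials are uniformly bounded on $[-1/2,1/2]$; see \cite[Theorem 7.3.3]{Szego}.
Expanding $P$ in this basis gives $M:=\max_{|x|\le1/2}P^2\le C_0K\int_0^1P^2\,dx$ with an absolute $C_0\ge1$.
Put $\eta=(2C_0)^{-2}$.
The interval $[0,\sqrt\eta/K]$ contributes at most $M/2$ to the right-hand side. Therefore
\[
\max_{[0,\lambda_0]}p^2\le M\le2C_0K\int_{\sqrt\eta/K}^1P^2\,dx
=\frac12\,\lambda_0^{-1/2}\int_{\lambda_0}^{\lambda_1}p(\lambda)^2\lambda^{-1/2}\,d\lambda .
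\]
It remains to use $\lambda^{-1/2}\le\lambda_0^{-1/4}\lambda^{-1/4}$.
\end{proof}

\begin{theorem}\label{thm:cascade-lower}
Let $\Omega$ be convex, and let the meshes be uniformly refined.
There are $c,H_0,\varepsilon_0>0$ such that, for $H\le H_0$, $\varrho=H^4$ and $0<\varepsilon\le\varepsilon_0$, there is a target $y_d\in L_2(\Omega)\setminus\{0\}$ with the following property.
Every cascade with
\[
\min\big\{\norm{y_n-y_\varrho},\ \sqrt\varrho\,\norm{B_ny_n-u_\varrho}\big\}\le\varepsilon\norm{y_d}
\]
has the work
\[
W\ge c\,H^{-d}\varepsilon^{-d/2}\min\{\varepsilon^{-1},\,H^{-1}\varepsilon^{-1/2}\}.
\]
\end{theorem}

The target will be invisible on all levels up to some level $m$.
Each later level sees one new oscillating piece of it, in a region that the earlier iterations have not reached.
By \eqref{eq:monotone}, this piece forces $p_\ell$ to be small on most of the spectrum, and by Lemma~\ref{lem:poly} also near zero.
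The cascade then cannot produce the smooth part of the solution generated by the first piece.

\begin{proof}
We use affine coordinates in which one coarse element is $\tau_0$.
This multiplies all integrals by one constant, and turns $-\Delta$ into $\mathcal{L}=-\operatorname{div}(G\nabla\,\cdot\,)$ with a constant symmetric positive definite matrix $G$.
In the interior of $\tau_0$, we have $m_i=h_\ell^d$, and $Q_\ell$ and $h_\ell^2B_\ell$ act on nodal values as convolutions.
Their symbols $\mu(\theta)$ and $\kappa(\theta)$ are real, even trigonometric polynomials independent of $\ell$, with
\[
0<\mu\le1,\qquad 0\le\kappa(\theta)\le C|\theta|^2,\qquad\kappa(\theta)=\theta^\top G\theta+O(|\theta|^4).
\]
For $\ell\ge L$, the symbol of $A_\ell$ is $a_\ell(\theta)=\mu(\theta)+(H/h_\ell)^4\kappa(\theta)^2$.
Let $N$ be a sufficiently large power of two, and define the level $m$ by $h_m=H/N$.

\medskip\noindent
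\emph{Step 1: the target.}
Let $I$ and $\phi_\nu$, $\nu\in\mathbb{Z}^d$, be the nodal interpolation and the hat functions of $\frac12\mathcal{Z}$.
Neither $x_1^2$ nor $Ix_1^2$ is affine on $\tau_0$.
We can therefore fix a smooth function $w$, compactly supported in the interior of $\tau_0$ and orthogonal to all affine functions, with $(w,x_1^2)\ne0$ and $(w,Ix_1^2)\ne0$.
The trigonometric polynomial $\Phi(\theta)=\sum_\nu(w,\phi_\nu)e^{-i\nu\cdot\theta}$ satisfies
\begin{equation}\label{eq:Phi}
\Phi(0)=0,\qquad\nabla\Phi(0)=0,\qquad\partial_1^2\Phi(0)=-4\,(w,Ix_1^2)\ne0 .
\end{equation}
For $\nu\in\{0,\dots,N-1\}^d$, put $\gamma_\nu=2^{-(\nu_1+\dots+\nu_d)/N}\in[2^{-d},1]$, and let $Y=\sum_\nu\gamma_\nu w(\cdot-\nu)$.
Summing geometric series, we find for $\Gamma(\theta)=\sum_\nu\gamma_\nu e^{-i\nu\cdot\theta}$ that
\begin{equation}\label{eq:Gamma}
|\Gamma(\theta)|=\prod_{r=1}^d\frac{|1-\frac12e^{-iN\theta_r}|}{|1-2^{-1/N}e^{-i\theta_r}|}
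\ge2^{-d}\prod_{r=1}^d\frac{1}{N^{-1}+|\theta_r|}.
\end{equation}
Fix pairwise disjoint balls $U_j\subset\tau_0$, $j\ge1$, of radii $r_02^{-j}$.
Let $z_j$ be a node of $\mathcal{T}_{m+j-1}$ closest to the centre of $U_j$.
With $\alpha_j=2^{-5j/8}$, define
\[
Y_j(x)=\alpha_j\,(Nh_{m+j-1})^{-d/2}\,Y\Big(\frac{x-z_j}{h_{m+j-1}}\Big),\qquad y_d=\sum_{j\ge1}Y_j .
\]
The support of $Y_j$ lies within distance $CH2^{-j}$ of the centre of $U_j$, hence in $U_j$ for small $H_0$.
Thus $c\le\norm{y_d}\le C$.
Moreover, $Y_j$ is orthogonal to all functions that are piecewise affine on $\mathcal{T}_{m+j-1}$.
In particular, $y_\ell=0$ for $\ell\le m$ in every cascade.

\medskip\noindent
\emph{Step 2: a priori bounds.}
For $z\in H^2(\Omega)\cap H_0^1(\Omega)$, convexity gives
\[
|(y_d,z)|=|(y_d,z-I_mz)|\le Ch_m^2\norm{\mathcal{L}z}=CN^{-2}\sqrt\varrho\,\norm{\mathcal{L}z}.
\]
We first apply this to $z=y_\varrho$ in the identity $\norm{y_\varrho}^2+\varrho\norm{u_\varrho}^2=(y_d,y_\varrho)$.
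Next, for $\ell>m$, define $f\in V_\ell$ by $Q_\ell f=B_\ell\hat y_\ell$, and let $z\in H_0^1(\Omega)$ solve $\mathcal{L}z=f$.
By \eqref{eq:lump}, $\norm{f}\le C\norm{B_\ell\hat y_\ell}_{h_\ell}$.
Since $\hat y_\ell$ is the Ritz projection of $z$, we have $\norm{\hat y_\ell-z}\le Ch_\ell^2\norm f$.
Hence $\norm{\hat y_\ell}_S^2=(y_d,\hat y_\ell)\le CN^{-2}\norm{\hat y_\ell}_S$. Altogether,
\begin{equation}\label{eq:small}
\norm{y_\varrho}+\sqrt\varrho\,\norm{u_\varrho}+\norm{\hat y_\ell}_{h_\ell}\le CN^{-2}.
\end{equation}
For $v\in V_{\ell-1}$, convexity of the square gives $I_\ell(v^2)\le I_{\ell-1}(v^2)$, and so $\norm v_{h_\ell}\le\norm v_{h_{\ell-1}}$.
By \eqref{eq:monotone}, it follows that $\norm{y_\ell}_{h_\ell}\le\norm{y_{\ell-1}}_{h_{\ell-1}}+2\norm{\hat y_\ell}_{h_\ell}$. Therefore
\begin{equation}\label{eq:stable}
\norm{y_{m+j}}_{h_{m+j}}\le CjN^{-2}.
\end{equation}

\medskip\noindent
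\emph{Step 3: localization.}
From now on, we consider a cascade with
\begin{equation}\label{eq:cheap}
W\le\delta\,h_m^{-d}\min\{N^2,h_m^{-1}\},
\end{equation}
where the small constant $\delta>0$ will be fixed in Step 6. The constants below do not depend on $\delta$.
For $1\le j\le n-m$, we get
\begin{equation}\label{eq:degree}
k_{m+j}+1\le\delta\,2^{-j}\min\{N^2,h_m^{-1}\}.
\end{equation}
Once the polynomials of this cascade are fixed, \eqref{eq:cascade} is linear in $y_d$.
Write $y_\ell=\sum_jy_\ell^{(j)}$, where $y_\ell^{(j)}$ is generated by $Y_j$ and vanishes for $\ell<m+j$.
Level $m+i$ enlarges supports by at most $C(k_{m+i}+1)h_{m+i}\le C\delta4^{-i}$.
We sum over $i\ge j$. If $H_0$ and $\delta$ are small, then $y_\ell^{(j)}$, $B_\ell y_\ell^{(j)}$, and all functions arising in their computation are supported in $U_j$.
Thus the pieces do not interact, and each of them can be computed with the symbols.

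\medskip\noindent
\emph{Step 4: the polynomials are small near zero.}
Let $\ell=m+j\le n$ and $N_j=H/h_\ell=2^jN$. We have $y_\ell^{(j)}=p_\ell(A_\ell)Q_\ell Y_j$.
The values of $Q_\ell Y_j$ at the nodes $z_j+h_\ell\nu$ have the Fourier series $2^d\alpha_j(2Nh_\ell)^{-d/2}\Phi(\theta)\Gamma(2\theta)$.
Parseval's identity, the disjointness of the supports, and \eqref{eq:stable} give
\begin{equation}\label{eq:parseval}
\alpha_j^2N^{-d}\int_{[-\pi,\pi]^d}p_\ell(a_\ell(\theta))^2\,|\Phi(\theta)\Gamma(2\theta)|^2\,d\theta\le Cj^2N^{-4}.
\end{equation}
We restrict the integral to those $\theta=(\theta_1,\theta')$ with $|\theta'|\le1/N$ and $C_1/N\le\theta_1\le c_1$; for $d=1$, there is no $\theta'$.
Here $C_1\ge1$ is large and $c_1$ is small, both depending only on $w$ and $G$, and $N>C_1/c_1$.
On this set, $N_j\theta_1\ge1$. By \eqref{eq:Phi}, \eqref{eq:Gamma} and the properties of $\mu$ and $\kappa$, we have there
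\[
|\Phi(\theta)\Gamma(2\theta)|\ge cN^{d-1}\theta_1,\qquad
c(N_j\theta_1)^4\le a_\ell\le C(N_j\theta_1)^4,\qquad
|\partial_1a_\ell|\le CN_j^4\theta_1^3 .
\]
In particular, $\theta_1^2\ge cN_j^{-3}a_\ell^{-1/4}|\partial_1a_\ell|$.
For each $\theta'$, the values of $a_\ell(\cdot,\theta')$ cover the interval $[C_216^j,c_2N_j^4]$, with fixed $C_2,c_2>0$.
We substitute $\lambda=a_\ell(\theta_1,\theta')$ and integrate over $\theta'$, which ranges over a set of measure $cN^{1-d}$.
Then \eqref{eq:parseval} gives
\[
\int_{C_216^j}^{c_2N_j^4}p_\ell(\lambda)^2\lambda^{-1/4}\,d\lambda
\le Cj^2\alpha_j^{-2}N^{-3}N_j^3=Cj^2\,2^{17j/4}.
\]
By \eqref{eq:degree}, Lemma~\ref{lem:poly} applies with $K=\delta2^{-j}N^2\ge1$ and $\lambda_1=c_2N_j^4$.
Then $\lambda_0=\eta c_2\,64^j\delta^{-2}$, which exceeds $C_216^j$ for small $\delta$.
We obtain $\max_{[0,\lambda_0]}p_\ell^2\le C\delta^{3/2}j^22^{-j/4}$, and hence
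\begin{equation}\label{eq:psmall}
\sum_{\ell=m+1}^n\ \max_{[0,\,\eta c_2\delta^{-2}]}|p_\ell|\le C\delta^{3/4}.
\end{equation}

\medskip\noindent
\emph{Step 5: the low frequencies of the output.}
Let $T\ge1$, $|\xi|\le T/H$ and $e_\xi(x)=e^{-i\xi\cdot x}$.
For $v\in V_\ell$ supported in $U_1$, put $F_\ell v=h_\ell^d\sum_xv(x)e_\xi(x)$, the sum running over the nodes of $\mathcal{T}_\ell$.
Passing from $F_{\ell-1}$ to $F_\ell$, or from $F_\ell$ to the Fourier transform $\mathcal{F}v(\xi)=\int ve_\xi\,dx$, multiplies by the transform of a normalized, nonnegative hat function. Thus
\[
|F_\ell v|\le|F_{\ell-1}v|\quad\text{for }v\in V_{\ell-1},\qquad|\mathcal{F}v(\xi)|\le|F_\ell v|\quad\text{for }v\in V_\ell .
\]
For $\ell>m$, the orthogonality of $Y_1$ gives
\[
|F_\ell Q_\ell Y_1|=\Big|\int Y_1\,(I_\ell e_\xi-I_me_\xi)\,dx\Big|
\le Ch_m^2|\xi|^2\norm{Y_1}_{L_1}\le CT^2N^{-2}H^{d/2}.
\]
With $\lambda=a_\ell(h_\ell\xi)\in[0,CT^4]$, recursion \eqref{eq:cascade} therefore implies
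\[
|F_\ell y_\ell^{(1)}|\le\big(1+CT^4|p_\ell(\lambda)|\big)\,|F_{\ell-1}y_{\ell-1}^{(1)}|+CT^2N^{-2}H^{d/2}|p_\ell(\lambda)| .
\]
If $\delta$ is small enough in terms of $T$, then \eqref{eq:psmall} applies to these $\lambda$, and the product of the brackets over all levels is at most $2$.
Consequently, $|F_ny_n^{(1)}|\le CT^2\delta^{3/4}N^{-2}H^{d/2}$.
At these frequencies, the symbol of $\sqrt\varrho\,B_n$ is at most $CT^2$.
Both $v=y_n^{(1)}$ and $v=\sqrt\varrho\,B_ny_n^{(1)}$ thus satisfy
\begin{equation}\label{eq:lowfreq}
\norm{\mathcal{F}v}_{L_2(|\xi|\le T/H)}\le CT^{4+d/2}\delta^{3/4}N^{-2}.
\end{equation}
If $n\le m$, then $v=0$, and \eqref{eq:lowfreq} holds as well.

\medskip\noindent
\emph{Step 6: comparison with the exact solution.}
Let $(v_n,v_\varrho)$ be either $(y_n,y_\varrho)$ or $(\sqrt\varrho\,B_ny_n,\sqrt\varrho\,u_\varrho)$.
The optimality conditions of \eqref{eq:ocp} give $y_\varrho+\varrho\mathcal{L}^2y_\varrho=y_d$ and $u_\varrho=\mathcal{L}y_\varrho$ in the sense of distributions.
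For $\chi\in C_0^\infty(\Omega)$ and $\psi=\chi+\varrho\mathcal{L}^2\chi$, it follows that
\[
(y_\varrho,\psi)=(y_d,\chi),\qquad(\sqrt\varrho\,u_\varrho,\psi)=(y_d,H^2\mathcal{L}\chi).
\]
Fix $\chi_0\in C_0^\infty(\mathbb{R}^d)$ such that, on $[0,1]^d$, $\chi_0=x_1^2$ in the first case and $\mathcal{L}\chi_0=x_1^2$ in the second.
Put $\chi(x)=H^{-d/2}\chi_0((x-z_1)/H)$, which is supported in $U_1$ for small $H_0$.
Then $\psi$ is the same dilation of the fixed function $\psi_0=\chi_0+\mathcal{L}^2\chi_0$.
Since $w$ is orthogonal to the affine functions, we have in both cases
\[
|(v_\varrho,\psi)|=\alpha_1N^{-d-2}\,|(w,x_1^2)|\sum_\nu\gamma_\nu\ge c_3N^{-2}.
\]
Suppose that $\norm{v_n-v_\varrho}\le N^{-2}$. Then $\norm{v_n}\le CN^{-2}$ by \eqref{eq:small}.
The restriction of $v_n$ to $U_1$ is the function $v$ in \eqref{eq:lowfreq}. By Plancherel's identity,
\[
|(v_n,\psi)|\le C\Big(T^{4+d/2}\delta^{3/4}+\norm{\mathcal{F}\psi_0}_{L_2(|\xi|>T)}\Big)N^{-2}.
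\]
We fix first $T$ and then $\delta$ so that, in both cases, the right-hand side is at most $c_3N^{-2}/2$.
Then $\norm{v_n-v_\varrho}\ge cN^{-2}$, because $\norm{\psi}$ does not depend on $H$.

We have shown that, under \eqref{eq:cheap}, both errors in the theorem are at least $c_4N^{-2}\norm{y_d}$, with a fixed $c_4>0$.
Given $\varepsilon\le\varepsilon_0$, let $N$ be the largest power of two with $c_4N^{-2}>\varepsilon$.
A cascade with accuracy $\varepsilon$ must then violate \eqref{eq:cheap}.
As $N\ge c\,\varepsilon^{-1/2}$ and $h_m=H/N$, this is the assertion.
\end{proof}

To show that the bound is attained, we need a discretization error estimate that is uniform in $\varrho$.

\begin{lemma}\label{lem:disc}
For $\ell\ge L$ and $y_d\in L_2(\Omega)$,
\[
\norm{\hat y_\ell-y_\varrho}+\sqrt\varrho\,\norm{B_\ell\hat y_\ell-u_\varrho}\le C\,(h_\ell/H)^2\norm{y_d}.
\]
\end{lemma}

\begin{proof}
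Write $h=h_\ell$, $y=y_\varrho$, $z=H^2u_\varrho$ and $X=(h/H)^2\norm{y_d}$.
The functions $y,z\in H_0^1(\Omega)$ satisfy $-H^2\Delta y=z$, $-H^2\Delta z=y_d-y$, and $\norm y,\norm z\le\norm{y_d}$.
Hence $H\norm{\nabla z}\le C\norm{y_d}$.
By convexity, the Ritz projection $R_h$ satisfies $\norm{y-R_hy}+\norm{z-R_hz}\le CX$.
For $e=\hat y_\ell-R_hy$, $g=H^2B_\ell\hat y_\ell-R_hz$ and all $v\in V_\ell$, we have
\begin{align*}
H^2(\nabla e,\nabla v)&=\skpr{g,v}_h+\skpr{R_hz,v}_h-(z,v),\\
H^2(\nabla g,\nabla v)&=(y-R_hy-e,v).
\end{align*}
Put $Z^2=\norm e^2+\norm g_h^2$.
The second equation with $v=g$ gives $H\norm{\nabla g}\le C(X+Z)$.
Now take $v=g$ in the first equation and $v=e$ in the second. With \eqref{eq:lump}, we obtain
\begin{align*}
Z^2&=(y-R_hy,e)+(z-R_hz,g)+(R_hz,g)-\skpr{R_hz,g}_h\\
&\le CXZ+Ch^2\norm{\nabla z}\norm{\nabla g}\le CX(X+Z).
\end{align*}
Thus $Z\le CX$, and the triangle inequality concludes the proof.
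\end{proof}

\begin{theorem}\label{thm:cascade-upper}
Let $\Omega$ be convex, let the meshes be uniformly refined, and let $\varrho=H^4$.
There is an integer $k_*$ such that the cascadic PCG iteration with $k_\ell=0$ for $\ell<L$ and $k_\ell=k_*4^{\ell-L}$ for $L\le\ell\le n=L+J$ satisfies, for all $J\ge0$ and $y_d\in L_2(\Omega)$,
\[
\norm{y_n-y_\varrho}+\sqrt\varrho\,\norm{B_ny_n-u_\varrho}\le C\,4^{-J}\norm{y_d},\qquad W\le CH^{-d}\,2^{(d+2)J}.
\]
Consequently, for $H\le H_0$ and $\sqrt\varrho\le\varepsilon\le\varepsilon_0$, the least worst-case work of a cascade with accuracy $\varepsilon$ is $\Theta(\varrho^{-d/4}\varepsilon^{-(d+2)/2})$.
\end{theorem}

\begin{proof}
We use the smoothing polynomial of \cite{Shaidurov,BD}.
For $\ell\ge L$, the spectrum of $A_\ell$ lies in $[0,\lambda_1]$ with $\lambda_1=C\,16^{\ell-L}$.
Let $T_{2k+1}$ be the Chebyshev polynomial, $x=\sqrt{\lambda/\lambda_1}$, and $r(\lambda)=(-1)^kT_{2k+1}(x)/((2k+1)x)$.
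This is a polynomial of degree $k$ in $\lambda$, with $r(0)=1$ and $\sqrt\lambda\,|r(\lambda)|\le\sqrt{\lambda_1}/(2k+1)$ on $[0,\lambda_1]$.
For large $k_*$, the minimization property of PCG and \eqref{eq:lump} therefore give
\[
e_\ell:=\norm{y_\ell-\hat y_\ell}_S\le\tfrac18\,\norm{y_{\ell-1}-\hat y_\ell}.
\]
Thus $e_L\le\norm{y_d}$, and Lemma~\ref{lem:disc} gives $e_\ell\le\frac18e_{\ell-1}+C4^{L-\ell}\norm{y_d}$ for $\ell>L$.
By induction, $e_\ell\le C4^{L-\ell}\norm{y_d}$. Another use of Lemma~\ref{lem:disc} yields the error bound, and the work is a geometric sum.
For the last statement, we choose $4^{-J}$ of order $\varepsilon$. For $\varepsilon\ge H^2$, the minimum in the work bound of Theorem~\ref{thm:cascade-lower} equals $\varepsilon^{-1}$, so the two bounds match.
\end{proof}

\begin{remark}
On level $L+J$, with $4^{-J}$ of order $\varepsilon$, the condition number is $O(\varepsilon^{-2})$.
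PCG started from zero on this level alone therefore needs the work $O(\varrho^{-d/4}\varepsilon^{-(d+2)/2}\ln\varepsilon^{-1})$.
In the range of Theorem~\ref{thm:cascade-upper}, a cascade can save only the last factor in the worst case.
For $d=1$, PCG terminates on level $\ell$ after $O(h_\ell^{-1})$ steps, which gives $W\le CH^{-2}\varepsilon^{-1}$.
So for $d=1$, Theorem~\ref{thm:cascade-lower} is also sharp when $\varepsilon<\sqrt\varrho$.
\end{remark}

\section{A Benchmark Example}
\label{sec:example}

The experiments in \cite[Section 4]{LLSY} use $\Omega=(0,1)^3$, with the indicator function of $(1/4,3/4)^3$ as target.
This function lies in $Y^s$ for all $s<1/2$, so one step suffices by Theorem~\ref{thm:upper}.
On the mesh $h\mathcal{Z}$ with $h=2^{-\ell}$ and $\varrho=h^4$, that step can be evaluated by hand.

At the nodes off the surface of the inner cube, $Q_hy_d$ agrees with $y_d$.
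At the nodes in the relative interior of its faces, $Q_hy_d=1/2$ by point symmetry.
Each of the two adjacent slabs contributes $h/12$ per unit area to the squared error, and the surface has the area $3/2$.
Hence $\norm{Q_hy_d-y_d}^2=h/4+O(h^2)$.
Both $\norm{Q_hy_d}_h^2$ and $\norm{Q_hy_d}_S^2$ equal $1/8+O(h)$, and $y_h^1$ is their quotient times $Q_hy_d$. Therefore
\[
\norm{y_h^1-y_d}=\tfrac12\,h^{1/2}+O(h).
\]
For $h=2^{-9}$, the leading term is $2.21\cdot10^{-2}$.
For the same mesh size, \cite[Table 1]{LLSY} reports the error $2.81\cdot10^{-2}$ after $66$ steps.
These figures are consistent, because PCG minimizes $E_h$ and may accept a larger tracking error in return for a smaller control cost.

\section{Conclusions and Outlook}
\label{sec:conclusions}

For $\varrho=h^4$ and uniform refinement, the logarithm in the non-nested PCG bound of \cite{LLSY} can be dropped for targets of order $s<3/2$.
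For $s>3/2$, it is unavoidable for all Krylov methods with the preconditioner $D_h$ and zero initial guess, as soon as one coarse face is unbalanced.
On general quasi-uniform meshes, the threshold is $s=1$.
Once $\varrho$ is frozen, no choice of step numbers gives the cascadic PCG iteration linear complexity on the class of $L_2$ targets.
This supports the recommendation in \cite{LLSY} to turn to multigrid when many levels are added, and it shows that such a method needs coarse-grid corrections or a different preconditioner if its smoother is PCG.

Two questions on the frozen case remain open.
For $d=2,3$ and $\varepsilon<\sqrt\varrho$, our lower bound is still superlinear in the number of unknowns, but it does not match the upper bound.
Moreover, the target in Theorem~\ref{thm:cascade-lower} depends on $\varrho$ and $\varepsilon$ and is normalized in $L_2(\Omega)$. We have not determined the optimal work of a cascade for smoother classes of targets.

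\begin{thebibliography}{99}

\bibitem{Bey}
J.~Bey.
\newblock Simplicial grid refinement: on {F}reudenthal's algorithm and the optimal number of congruence classes.
\newblock {\em Numer. Math.}, 85:1--29, 2000.

\bibitem{BD}
F.~A. Bornemann and P.~Deuflhard.
\newblock The cascadic multigrid method for elliptic problems.
\newblock {\em Numer. Math.}, 75:135--152, 1996.

\bibitem{BK}
F.~A. Bornemann and R.~Krause.
\newblock Classical and cascadic multigrid -- a methodical comparison.
\newblock Preprint SC 96-25, Konrad-Zuse-Zentrum Berlin, 1996.

\bibitem{Carstensen}
C.~Carstensen.
\newblock Quasi-interpolation and a posteriori error analysis in finite element methods.
\newblock {\em M2AN Math. Model. Numer. Anal.}, 33:1187--1202, 1999.

\bibitem{CLT12}
P.~Chatzipantelidis, R.~D. Lazarov, and V.~Thom\'ee.
\newblock Some error estimates for the lumped mass finite element method for a parabolic problem.
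\newblock {\em Math. Comp.}, 81:1--20, 2012.

\bibitem{CLT13}
P.~Chatzipantelidis, R.~D. Lazarov, and V.~Thom\'ee.
\newblock Some error estimates for the finite volume element method for a parabolic problem.
\newblock arXiv:1208.3219, 2012.

\bibitem{Fuehrer}
T.~F\"uhrer.
\newblock On a mixed {FEM} and a {FOSLS} with {$H^{-1}$} loads.
\newblock arXiv:2210.14063, 2022.

\bibitem{Greenbaum}
A.~Greenbaum.
\newblock Comparison of splittings used with the conjugate gradient algorithm.
\newblock {\em Numer. Math.}, 33:181--193, 1979.

\bibitem{HS}
M.~R. Hestenes and E.~Stiefel.
\newblock Methods of conjugate gradients for solving linear systems.
\newblock {\em J. Res. Nat. Bur. Standards}, 49:409--436, 1952.

\bibitem{LLSY23}
U.~Langer, R.~L\"oscher, O.~Steinbach, and H.~Yang.
\newblock Robust finite element discretization and solvers for distributed elliptic optimal control problems.
\newblock {\em Comput. Meth. Appl. Math.}, 2023. arXiv:2207.04664.

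\bibitem{LLSY}
U.~Langer, R.~L\"oscher, O.~Steinbach, and H.~Yang.
\newblock Mass-lumping discretization and solvers for distributed elliptic optimal control problems.
\newblock {\em Numer. Linear Algebra Appl.}, 31(5):e2564, 2024.
\newblock Numbering as in arXiv:2304.14664.

\bibitem{LLSY25}
U.~Langer, R.~L\"oscher, O.~Steinbach, and H.~Yang.
\newblock State-based nested iteration solution of optimal control problems with {PDE} constraints.
\newblock arXiv:2505.19062, 2025.

\bibitem{Ruede}
U.~R\"ude.
\newblock Conjugate gradient methods are not efficient: experimental study of the locality limitation.
\newblock arXiv:2601.10322, 2026.

\bibitem{SZ}
L.~R. Scott and S.~Zhang.
\newblock Finite element interpolation of nonsmooth functions satisfying boundary conditions.
\newblock {\em Math. Comp.}, 54:483--493, 1990.

\bibitem{Shaidurov}
V.~V. Shaidurov.
\newblock Some estimates of the rate of convergence for the cascadic conjugate-gradient method.
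\newblock {\em Comput. Math. Appl.}, 31:161--171, 1996.

\bibitem{Szego}
G.~Szeg\H{o}.
\newblock {\em Orthogonal Polynomials}.
\newblock American Mathematical Society, Providence, fourth edition, 1975.

\end{thebibliography}

\end{document}
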